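# Fixed Points of S-Mappings and Infinite Averages without Strict Convexity: Exact Criteria for Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the S-mapping generated by an infinite family of nonexpansive mappings has exactly the common fixed points of the family, provided such a point exists. We determine when this holds on bounded closed convex subsets of *all* Banach spaces, for families taken from a one-parameter semigroup, with no continuity in the parameter assumed. Under conditions on the weights that include the usual ones, it holds if and only if an explicit series diverges. Otherwise it already fails on a weakly compact convex subset of $L^1$. In particular, for a nonexpansive $T$ and aperiodic weights, $F(\sum\mu_nT^n)=F(T)$ holds in all Banach spaces if and only if
$$\int_{-\pi}^{\pi}\Big|1-\sum\mu_ne^{in\theta}\Big|^{-2}d\theta=\infty .$$
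For symmetric averages over a countable group, the exact condition is recurrence of the random walk. As an application, we prove a strong convergence theorem in uniformly smooth spaces.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$. Its fixed-point set is written $F(T)$.

Many methods for common fixed points first replace a family $\{T_k\}$ by one mapping. Bruck [4] used an average $\sum\mu_kT_k$. Shimoji and Takahashi [14] used a nested construction, the W-mapping. Kangtunyakarn [10] introduced the infinite *S-mapping*, the limit $S$ of $S_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=a_kT_kU_{n,k+1}+b_kU_{n,k+1}+c_kI,\qquad a_k+b_k+c_k=1. \tag{1.1}$$
His convergence theorem rests on the identity
$$F(S)=\bigcap_{k\ge1}F(T_k). \tag{1.2}$$
It is proved in [10, Lemma 2.10] in Hilbert spaces, for positive weights with $\inf c_k>0$ and a family with a common fixed point.

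Such identities are normally derived from strict convexity. Without it, the mappings must be related in some way. For example, the mappings $(s,t)\mapsto(s,\pm|s|)$ on the unit ball of $\ell_\infty^2$ have only the origin as a common fixed point, while their average fixes a segment.

For related mappings there are positive results. In 1971, Kirk [11] proved that $F(\sum_{n=0}^N\mu_nT^n)=F(T)$ in every Banach space if $\mu_1>0$. Suzuki [16, 17] characterized the common fixed points of continuous one-parameter semigroups and of commutative semigroups. For affine $T$, Kirk's identity extends to all aperiodic infinite averages by the Choquet–Deny theorem [5].

In this paper we show that infinite nonlinear families have a sharp threshold. Let $T_k=T(\tau_k)$ belong to a one-parameter semigroup. Consider the random walk that starts at $(0,1)$ and moves from $(t,k)$ to
$$(t+\tau_k,k+1),\qquad (t,k+1),\qquad (t,1) \tag{1.3}$$
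with probabilities $a_k,b_k,c_k$, respectively. Let $\pi_t(k)$ be the probability that the walk reaches the position $t$ and does so first at $(t,k)$. Put
$$H=\sum_t\sum_{k,l}\pi_t(k)\pi_t(l)\min\{c_k,c_l\}. \tag{1.4}$$

Suppose that $a_k,c_k>0$, $\sum c_k=\infty$ and $\sup b_k/c_k<\infty$. We prove that (1.2) holds for all such semigroups in all Banach spaces exactly when $H=\infty$. For instance, with all weights equal to $1/3$, it always holds for the family $T,T^2,T^4,\dots$, but it can fail for $T,T^3,T^9,\dots$. The same argument settles infinite averages. A separate argument settles symmetric averages over groups.

Several ideas come from earlier work. Bounding distances between iterates by two random walkers goes back to Baillon and Bruck [2] and Cominetti, Soto and Vaisman [6]. Bravo and Cominetti [3] showed that optimal transport makes such bounds sharp for Mann's iteration. Our $L^1$ example combines a thresholding isometry in the spirit of Alspach [1] with a stationary process modelled on the urn of Hammond and Sheffield [8]. In their work, square summability of a renewal sequence is also the decisive condition.

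We do not treat S-mappings with $b_k/c_k$ unbounded, arbitrary commuting families, or nonsymmetric averages over groups.

## 2. Preliminaries

We begin with four known results.

**Lemma 2.1** (see [15]). *Let $\{x_n\},\{z_n\}$ be bounded sequences in $E$ with $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$, where $\beta_n$ stays in a compact subset of $(0,1)$. If $\limsup(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|z_n-x_n\|\to0$.*

**Lemma 2.2** (see [19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** (see [13]). *Let $E$ be uniformly smooth, $S:C\to C$ nonexpansive and $u\in C$. As $r\downarrow0$, the solution of $z_r=ru+(1-r)Sz_r$ converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F(S)$.*

**Lemma 2.4** (see [9, 12]). *Let $(G,\rho)$ be a metric space of diameter at most $1$. Its injective hull $(Y,d)$ contains $G$ isometrically, has diameter at most $1$, and has the following properties.*

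1. *$d(y,g)=\sup_{g'\in G}\{\rho(g,g')-d(y,g')\}$ for $y\in Y$ and $g\in G$.*
2. *$Y$ is a nonexpansive retract of every metric space containing it.*
3. *Every isometric group action on $G$ extends to an isometric action on $Y$, and the extension has a fixed point.*

**Definition 2.5.** Let $\Gamma\neq\{0\}$ be a countable subgroup of $\mathbb R$, and let $\Gamma_+=\Gamma\cap(0,\infty)$. A *$\Gamma$-semigroup* on $C$ is a family of nonexpansive mappings $T(t):C\to C$, $t\in\Gamma_+$, with $T(s+t)=T(s)T(t)$. We put $T(0)=I$ and $\mathfrak F=\bigcap_tF(T(t))$.

A $\mathbb Z$-semigroup consists of the powers of one mapping. If the numbers $\tau_k\in\Gamma_+$ generate the group $\Gamma$, then $\bigcap_kF(T(\tau_k))=\mathfrak F$. Indeed, each $t\in\Gamma_+$ is a difference $s-s'$ of sums of the $\tau_k$. A point $x$ of the intersection therefore satisfies $T(t)x=T(t)T(s')x=T(s)x=x$.

For S-mappings we take $T_k=T(\tau_k)$, where the $\tau_k>0$ generate $\Gamma$, and we assume:

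- **(A1)** $a_k>0$, $b_k\ge0$, $c_k>0$ and $a_k+b_k+c_k=1$;
- **(A2)** $\sum c_k=\infty$;
- **(A3)** $b_k\le Mc_k$ for some constant $M$.

The weights of [10] satisfy these conditions. The mapping $y\mapsto a_kT_ky+b_ky+c_kx$ is $(1-c_k)$-Lipschitz, so
$$\|U_{m,k}x-U_{n,k}x\|\le\operatorname{diam}C\prod_{j=k}^n(1-c_j)\qquad(m>n\ge k).$$
Hence $U_{n,k}$ converges uniformly to a nonexpansive mapping $U_k$. We have $S=U_1$ and
$$U_k=a_kT_kU_{k+1}+b_kU_{k+1}+c_kI. \tag{2.1}$$

For a probability $\mu$ on $\Gamma_+$ whose support generates $\Gamma$, we also consider the average
$$A_\mu=\sum_t\mu(t)T(t),\qquad\text{with}\quad H=\frac12\sum_tr(t)^2,\quad r=\sum_{n\ge0}\mu^{*n}. \tag{2.2}$$

The next definition covers both constructions.

**Definition 2.6.** Let $K$ be a countable set of states with a distinguished state $o$. For $k\in K$, let $p_k$ be a probability on $\Gamma_+\times K$. The associated walk $Z_n=(t_n,k_n)$ moves from $(t,k)$ to $(t+s,l)$ with probability $p_k(s,l)$.

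We call $p$ *regenerative* if there are $c_k\in(0,1)$ and $L\ge1$ for which (R1)–(R4) below hold.

- **(R1)** $p_k\ge c_kp_o$.
- **(R2)** $p_k$ has an atom of mass at least $1-Lc_k$.

By (R1), a step from the state $k$ can be made by tossing a coin and, with probability $c_k$, using the law $p_o$. In that case the walk is said to *regenerate* at the point it leaves.

- **(R3)** From every starting point, the walk regenerates almost surely.
- **(R4)** If $\nu_k$ is the law of the position of the first regeneration, starting from $(0,k)$, then the support of $\nu_o$ generates $\Gamma$.

We define $H(p)$ by (1.4), where now $\pi_t(k)$ is the probability that the walk from $(0,o)$ visits $(t,k)$.

There are infinitely many regenerations, and the steps made at regenerations are independent with law $p_o$. Thus $t_n\uparrow\infty$ almost surely. We associate with $p$ the system
$$y_k=\sum_{s,l}p_k(s,l)\,T(s)y_l,\qquad y_k\in C,\ k\in K. \tag{2.3}$$

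**Lemma 2.7.** *Let $W$ be the S-mapping $S$ or the average $A_\mu$ above. There are a regenerative $p$ with $H(p)=H$ and a constant $B$, depending only on the times and weights, with the following properties.*

(a) *For every $x\in C$ there are $y_k\in C$, with $y_o=Wx$, that satisfy each equation of (2.3) up to an error of norm at most $B\|x-Wx\|$.*

(b) *If $\{y_k\}$ solves (2.3), then $y_o\in F(W)$.*

*Proof.* For $A_\mu$, take $K=\{o\}$, $p_o=\mu$, $c_o=1/2$, $L=2$ and $B=1$. All assertions are immediate.

For $S$, take $K=\mathbb N$ and $o=1$. Call the three moves in (1.3) $a$-, $b$- and $c$-moves. By (A2), an infinite run of $b$-moves has probability zero. Each $c$-move is followed by an $a$-move with probability $a_1$. So an $a$-move occurs almost surely, and the expected number of $c$-moves before it is at most $1/a_1$.

Let $p_k$ be the law of the point reached by the first $a$-move, starting from $(0,k)$. Then $H(p)=H$ and
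$$p_k=a_k\delta_{(\tau_k,k+1)}+b_kp_{k+1}+c_kp_1. \tag{2.4}$$
This gives (R1), and it gives (R2) with $L=M+1$.

A regeneration is a $c$-move made first at a position. By (A2), every run of $a$-moves ends, and it ends with a $c$-move with probability at least $1/(M+1)$. Repeating the trial gives (R3). The law $\nu_1$ charges $\tau_1+\dots+\tau_k$ for every $k$, which gives (R4).

For (a), put $y_k=U_kx$. By (2.1),
$$y_k=a_kT_ky_{k+1}+b_ky_{k+1}+c_ky_1+c_k(x-Sx).$$
Substitute repeatedly for the second and third terms. This gives (2.3) with the error $m_k(x-Sx)$, where $m_k\le1/a_1$ is the expected number of $c$-moves before the first $a$-move.

For (b), equations (2.3) and (2.4) give $y_k=a_kT_ky_{k+1}+b_ky_{k+1}+c_ky_1$. Therefore
$$\|y_k-U_ky_1\|\le(1-c_k)\|y_{k+1}-U_{k+1}y_1\|,$$
and (A2) yields $y_1=Sy_1$. ∎

For $z=(t,k)$ and $z'=(t',l)$, put $\kappa(z,z')=\min\{c_k,c_l\}$ if $t=t'$, and $\kappa(z,z')=0$ otherwise. For independent walks $Z,Z'$ starting at $z,z'$, put
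$$\Theta=\sum_{n,m}\kappa(Z_n,Z'_m),\qquad h(z,z')=\mathbb E\,\Theta .$$
Thus $H(p)=h((0,o),(0,o))$.

We run the two walks as one *pair chain* $\{P_n\}$. The walk with the smaller position makes a step. At a tie, both walks make independent steps. Let $\mathcal Q$ be the transition operator of this chain. Each common position appears exactly once as a tie, so
$$\Theta=\sum_n\kappa(P_n),\qquad h=\kappa+\mathcal Qh. \tag{2.5}$$

**Lemma 2.8.** *Let $p$ be regenerative.*

(a) *If $H(p)=\infty$, then $\mathbb P(\Theta=\infty)\ge1/8$ for all starting points $z,z'$.*

(b) *If $H(p)<\infty$, then $h$ is bounded, and $h((0,o),(t,o))\to0$ as $t\to\infty$.*

(c) *$h(z,z)\ge1/(2L)$ for every $z$.*

*Proof.* We work in $L^2(\Gamma\times[0,1])$, with counting measure on $\Gamma$. Let $V_t$ be translation by $t$, and let $\chi_{(t,k)}$ be the indicator of $\{t\}\times[0,c_k]$. Then $\langle\chi_z,\chi_{z'}\rangle=\kappa(z,z')$. For $\lambda>0$, put
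$$w_z=\mathbb E_z\sum_{n\ge0}e^{-\lambda(t_n-t_0)}\chi_{Z_n},\qquad w_k=w_{(0,k)},\qquad N=\|w_o\|.$$

An independent copy of the walk visits each position at most once. Hence
$$\|w_z\|^2\le\mathbb E_z\sum_ne^{-\lambda(t_n-t_0)}c_{k_n}.$$
The right side is the expected discounted number of regenerations, which is finite. Also, $N^2\uparrow H(p)$ as $\lambda\downarrow0$.

Split the sum defining $w_k$ at the time $\varrho$ of the first regeneration. By the same estimate, the terms with $n\le\varrho$ contribute a vector of squared norm at most $\mathbb E\sum_{n\le\varrho}c_{k_n}=1$. The remaining terms contribute $\sum_t\nu_k(t)e^{-\lambda t}V_t(w_o-\chi_{(0,o)})$. Consequently,
$$\Big\|w_k-\sum_t\nu_k(t)e^{-\lambda t}V_tw_o\Big\|\le2,\qquad \|w_z\|\le N+2. \tag{2.6}$$

(a) Here $N\to\infty$ as $\lambda\downarrow0$. Put $v=w_o/N$. Take the inner product with $v$ in (2.6) for $k=o$. Since $v\ge0$,
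$$\sum_t\nu_o(t)\langle V_tv,v\rangle\ge1-2/N.$$
So $\|V_tv-v\|\to0$ for each $t$ in the support of $\nu_o$. The numbers $t$ with this property form a group, which is $\Gamma$ by (R4). Now (2.6) and dominated convergence give $\|w_z/N-v\|\to0$ for every $z$.

Let $\Theta_\lambda$ be the sum $\Theta$ with the term $(n,m)$ multiplied by $e^{-\lambda(t_n-t_0)-\lambda(t'_m-t'_0)}$. Then
$$\mathbb E\,\Theta_\lambda=\langle w_z,w_{z'}\rangle=(1+o(1))N^2.$$
The index pairs of the nonzero terms are totally ordered coordinatewise. Conditioning at the earlier of two such pairs and using (2.6), we obtain
$$\mathbb E\,\Theta_\lambda^2\le2(N+2)^2\,\mathbb E\,\Theta_\lambda.$$
The Paley–Zygmund inequality gives
$$\mathbb P\big(\Theta\ge\tfrac12\mathbb E\,\Theta_\lambda\big)\ge\frac{\mathbb E\,\Theta_\lambda}{8(N+2)^2}\longrightarrow\frac18 .$$
Since $\mathbb E\,\Theta_\lambda\to\infty$, (a) follows.

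(b) By (2.6), the functions $w_z$ increase as $\lambda\downarrow0$ to functions $w_z^0$ of norm at most $\sqrt{H(p)}+2$. Moreover, $h(z,z')=\langle w_z^0,w_{z'}^0\rangle$. Finally, $\langle V_tw,w\rangle\to0$ as $t\to\infty$ for every square-integrable $w$.

(c) Follow the atoms in (R2) from $z$, obtaining a path with states $l_0,l_1,\dots$. Then $\sum c_{l_n}=\infty$. Otherwise, a walk started far enough along this path would follow it without regenerating, with probability at least $1-(L+1)\sum_{j\ge n}c_{l_j}>0$. This contradicts (R3).

Put $d_n=\min\{1,2Lc_{l_n}\}$. Two independent walks both make the $n$th step of the path with conditional probability at least $1-d_n$. Hence
$$h(z,z)\ge\sum_nc_{l_n}\prod_{j<n}(1-d_j)\ge\frac1{2L}\sum_nd_n\prod_{j<n}(1-d_j)=\frac1{2L}.\qquad∎$$

## 3. Main Result

**Theorem 3.1.** *Let $W$ be either an S-mapping whose times generate $\Gamma$ and whose weights satisfy (A1)–(A3), or an average $A_\mu$ where the support of $\mu$ generates $\Gamma$. Let $H$ be given by (1.4) or (2.2), respectively. The following are equivalent.*

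(i) *$H=\infty$.*

(ii) *For every $\Gamma$-semigroup on a bounded closed convex subset of any Banach space, $\|x_n-Wx_n\|\to0$ implies $\|x_n-T(t)x_n\|\to0$ for all $t\in\Gamma_+$.*

(iii) *$F(W)=\mathfrak F$ for every such semigroup.*

(iv) *$F(W)=\mathfrak F$ for every $\Gamma$-semigroup of distance-preserving self-mappings of a weakly compact convex subset of $L^1[0,1]$ with $\mathfrak F\ne\emptyset$.*

*Proof.* The inclusion $\mathfrak F\subset F(W)$ always holds, so (ii) ⇒ (iii) ⇒ (iv). Let $p$ be given by Lemma 2.7. Steps 1 and 2 prove (i) ⇒ (ii). Steps 3–5 show that (iv) fails when $H<\infty$.

*Step 1. Distance inequalities.* Suppose that $\|x_n-Wx_n\|\to0$, and let $y_k^n$ be the points associated with $x_n$ in Lemma 2.7(a). For $t\le t'$, put
$$D((t,k),(t',l))=\limsup_n\|y_k^n-T(t'-t)y_l^n\|,$$
and extend $D$ symmetrically. It is bounded and translation invariant, and it vanishes on the diagonal. By nonexpansiveness,
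$$\limsup_n\|T(s)y_k^n-T(s')y_l^n\|\le D((s,k),(s',l))\qquad(s,s'\ge0).$$

If $t<t'$, substitute (2.3) for $y_k^n$. Convexity of the norm and Fatou's lemma give
$$D(z,z')\le\mathcal QD(z,z'). \tag{3.1}$$
If $t=t'$, substitute for both points. For *every* coupling $\gamma$ of the laws of the next points of the two walks, this gives
$$D(z,z')\le\int D\,d\gamma. \tag{3.2}$$

*Step 2. If $H=\infty$, then $D=0$.* Suppose that $\delta=\sup D>0$. Put
$$g=\delta-D,\qquad\varepsilon=\frac{\delta}{4L+2},\qquad\hat g=\min\{g,\varepsilon\}.$$
We claim that
$$g\ge\mathcal Q\hat g+\frac\delta2\kappa. \tag{3.3}$$
Away from ties, this follows from (3.1).

At a tie with states $k,l$, we may assume that $m=\kappa(z,z')=c_k$. By (R1), there is a coupling $\gamma$ with mass at least $m$ on the diagonal, where $g-\hat g=\delta-\varepsilon$.

By (R2), the first walk moves to one particular point $z^*$ with probability at least $1-Lm$. Under any coupling, the integral of $\hat g$ is therefore within $Lm\varepsilon$ of $\mathbb E\,\hat g(z^*,Z_1')$. In particular,
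$$\int\hat g\,d\gamma\ge\mathcal Q\hat g-2Lm\varepsilon.$$
Now (3.2) gives
$$g\ge\int g\,d\gamma\ge\mathcal Q\hat g-2Lm\varepsilon+m(\delta-\varepsilon)=\mathcal Q\hat g+\frac{m\delta}2,$$
which proves (3.3).

Let $\vartheta$ be the first time at which $g(P_n)\ge\varepsilon$. Before this time, $g=\hat g$. Thus (3.3) yields
$$\hat g(P_0)\ge\mathbb E\,\hat g(P_{n\wedge\vartheta})+\frac\delta2\,\mathbb E\sum_{j<n\wedge\vartheta}\kappa(P_j).$$
It follows that $\sum_{j<\vartheta}\kappa(P_j)$ is almost surely finite. By (2.5), $\vartheta<\infty$ almost surely on $\{\Theta=\infty\}$. Lemma 2.8(a) then gives
$$g(P_0)\ge\varepsilon\,\mathbb P(\vartheta<\infty)\ge\varepsilon/8$$
for every $P_0$. This contradicts $\inf g=0$.

Hence $D=0$, so $\|y_o^n-T(t)y_o^n\|\to0$. Since $y_o^n=Wx_n$, (ii) follows.

*Step 3. A random field below a fixed level.* From now on, $H<\infty$. Fix $n\in\mathbb N$. Let $\xi_t$, $t\in\Gamma$, be uniform on $[0,1]$. Let $X_{(t,k)}$, for $t>n$ and $k\in K$, be fair $\{0,1\}$-valued variables. All these variables are independent. For $z=(t,k)$ with $t\le n$, we require
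$$X_z=\mathbf 1\{\xi_t<f_z\},\qquad f_z=\sum_{s,l}p_k(s,l)X_{(t+s,l)}. \tag{3.4}$$

Iterating (3.4) from the value $0$ gives an increasing sequence of fields, whose limit solves (3.4). For $t\le n$, the variable $X_{(t,k)}$ depends only on the $\xi_s$ with $s\ge t$ and on the fair variables. In particular, $\xi_t$ is independent of all variables at positions greater than $t$.

The function $z\mapsto\mathbb EX_z$ is harmonic for the walk at positions $t\le n$. The walk leaves this region almost surely, so $\mathbb EX_z=1/2$.

Put $\Phi(z,z')=\mathbb E[X_zX_{z'}]$. If the positions differ and the smaller is at most $n$, then $\Phi=\mathcal Q\Phi$. At a tie at a position at most $n$,
$$\Phi-\mathcal Q\Phi=\mathbb E\big[\min\{f_z,f_{z'}\}-f_zf_{z'}\big]\le L\kappa(z,z').$$
To see the inequality, note that the integrand is at most $\min\{f_z,1-f_z\}$, which is at most $Lc_k$ by (R2). The same holds with $z'$ in place of $z$.

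If both positions exceed $n$, then Lemma 2.8(c) gives
$$\Phi=\tfrac14+\tfrac14\mathbf 1\{z=z'\}\le\tfrac14+Lh.$$
Stop the pair chain when both positions exceed $n$, and use (2.5). For all $z,z'$ we obtain
$$\mathbb EX_z=\tfrac12,\qquad\mathbb E[X_zX_{z'}]\le\tfrac14+Lh(z,z'). \tag{3.5}$$

*Step 4. A stationary field.* Let $\Omega=(\{0,1\}^K\times[0,1])^\Gamma$, with coordinates $X_{(t,k)}$ and $\xi_t$. It is compact and metrizable, and each $f_z$ is continuous on it. Let $\theta_s$ be the shift for which $X_{(t,k)}\circ\theta_s=X_{(t+s,k)}$ and $\xi_t\circ\theta_s=\xi_{t+s}$.

Consider the probabilities on $\Omega$ with these three properties.

1. Each $\xi_t$ is uniform and independent of the coordinates at positions greater than $t$.
2. For each $z=(t,k)$, the open set $\{X_z=1,\ \xi_t>f_z\}\cup\{X_z=0,\ \xi_t<f_z\}$ is null.
3. The relations (3.5) hold.

The first property says that $\mathbb E[\psi(\xi_t)G]=(\int_0^1\psi)\,\mathbb EG$ for continuous $\psi$ and continuous functions $G$ of those coordinates. Hence the three properties define a convex, weak\* compact, shift-invariant set. It contains every limit point of the laws from Step 3 as $n\to\infty$, so it is nonempty.

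By the Markov–Kakutani theorem, this set contains a shift-invariant probability $\mathbb P$. The first property gives $\mathbb P(\xi_t=f_z)=0$. Thus (3.4) holds almost surely for every $z$.

*Step 5. The semigroup.* Let $\mathcal G$ be the $\sigma$-algebra generated by the coordinates at positive positions. Put
$$C=\{f\in L^1(\Omega,\mathcal G,\mathbb P):0\le f\le1\},\qquad T(s)f=\mathbf 1\{\xi_0<f\}\circ\theta_s\quad(s\in\Gamma_+).$$
The set $C$ is convex and weakly compact. Its ambient space is a separable $L^1$-space, so it embeds linearly and isometrically in $L^1[0,1]$.

Each $T(s)$ maps $C$ into $C$. Since $\xi_0$ is uniform and independent of $\mathcal G$,
$$\|T(s)f-T(s)f'\|_1=\|f-f'\|_1.$$
If $f$ is an indicator, then $T(s)f=f\circ\theta_s$. Every $T(t)f$ is an indicator, so $T(s)T(t)=T(s+t)$. The constants $0$ and $1$ are common fixed points.

Put $y_k=f_{(0,k)}$. By (3.4), $T(s)y_l=X_{(s,l)}$, so $\{y_k\}$ solves (2.3). Lemma 2.7(b) gives $y_o\in F(W)$. On the other hand, (3.5) gives
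$$\|T(s)y_o-T(s+t)y_o\|_1\ge\tfrac12-2Lh((0,o),(t,o)).$$
By Lemma 2.8(b), the right side is positive for large $t$. Hence $y_o\notin\mathfrak F$, and (iv) fails. ∎

We next allow noncommuting families. A *representation* of a group $G$ on $C$ is a family of nonexpansive self-mappings with $T_{gg'}=T_gT_{g'}$. As usual for representations of semigroups, $T_e$ need not be the identity.

**Theorem 3.2.** *Let $\mu$ be a symmetric probability on a countable group $G$, whose support generates $G$. The identity*
$$F\Big(\sum_s\mu(s)T_s\Big)=\bigcap_{g\in G}F(T_g) \tag{3.6}$$
*holds for all representations on bounded closed convex subsets of all Banach spaces if and only if the random walk with law $\mu$ is recurrent. In the transient case, it fails for a representation that has a common fixed point.*

*Proof.* Suppose that the walk is recurrent and that $x=\sum\mu(s)T_sx$. The bounded pseudometric $\rho(g,g')=\|T_gx-T_{g'}x\|$ is left invariant, because the mappings are nonexpansive and $G$ is a group. Moreover,
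$$\rho(e,g')\le\|x-T_{g'}x\|\le\sum_s\mu(s)\rho(s,g').$$
By invariance, $\rho(\cdot,g')$ is subharmonic. It is therefore constant, and hence zero. So all the points $T_gx$ coincide, and $x$ is their average. This proves (3.6).

Suppose that the walk is transient. Let $\eta(g,g')$ be the probability of visiting $g'$ from $g$, counting time zero. It is the Green function divided by its diagonal value, so it is symmetric. By transience, $\eta<1$ off the diagonal. Also, $\eta(g,g'')\ge\eta(g,g')\eta(g',g'')$. Hence $\rho=1-\eta$ is a left-invariant metric, and
$$\rho(e,g')\le\sum_s\mu(s)\rho(s,g').$$

Let $(Y,d)$ be its injective hull. For a bounded function $\varphi$ on $Y$, put $\Delta\varphi=\sum\mu(s)\varphi(s)-\varphi(e)$. Lemma 2.4(1) gives $\Delta d(y,\cdot)\ge0$ for every $y\in Y$.

Given $y,y'\in Y$, both $d(y,\cdot)$ and $-d(y',\cdot)$ are $1$-Lipschitz and satisfy $\varphi(y')-\varphi(y)=d(y,y')$. Some convex combination of the two has $\Delta\varphi=0$.

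Let $\Lambda$ be the set of $1$-Lipschitz functions on $Y$ with $\varphi(e)=0$ and $\Delta\varphi=0$. We have just shown that $\iota(y)=(\varphi(y))_{\varphi\in\Lambda}$ embeds $Y$ isometrically in the unit ball $C$ of $\ell_\infty(\Lambda)$. By construction,
$$\iota(e)=0=\sum_s\mu(s)\iota(s).$$

By Lemma 2.4(2), there is a nonexpansive $R:C\to Y$ with $R\iota=I$. The mappings $T_gx=\iota(g\cdot Rx)$ form a representation, which has a common fixed point by Lemma 2.4(3). Since $T_g0=\iota(g)$, the average fixes $0$, while no $T_g$ with $g\neq e$ does. ∎

For finitely supported $\mu$, we may combine this with Varopoulos' theorem (see [18]). Then (3.6) holds in all Banach spaces exactly when $G$ is finite or has a subgroup of finite index isomorphic to $\mathbb Z$ or $\mathbb Z^2$.

## 4. Application

We call $S$ or $A_\mu$ *faithful* if the equivalent conditions of Theorem 3.1 hold. For a probability $\mu$ on $\{0,1,2,\dots\}$ with $\mu(0)<1$, write $\hat\mu(\theta)=\sum\mu(n)e^{in\theta}$. Then
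$$\sum_t\Big(\sum_{n\ge0}\mu^{*n}(t)\Big)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|1-\hat\mu(\theta)|^2}. \tag{4.1}$$
To check this, apply Parseval's identity to $\sum q^n\mu^{*n}$ and let $q\uparrow1$, using $|1-\hat\mu|\le2|1-q\hat\mu|$.

We first consider the weights of [10]. For these, faithfulness depends only on the action of $S$ on scalar multiplications.

**Corollary 4.1.** *Let $T_k=T^{\tau_k}$, where the positive integers $\tau_k$ have greatest common divisor $1$. Assume (A1) and $\inf c_k>0$. Put*
$$\sigma(\theta)=\sum_{k\ge1}c_k\prod_{j<k}\big(a_je^{i\tau_j\theta}+b_j\big).$$
*Then $S$ is faithful if and only if $\int_{-\pi}^{\pi}|1-\sigma|^{-2}d\theta=\infty$.*

*Proof.* Conditions (A2) and (A3) hold. We have $\sigma=\hat\mu$, where $\mu$ is the law of the displacement of the walk (1.3) between successive visits to the state $1$. So $r(t)=\sum\mu^{*n}(t)$ is the expected number of visits to $(t,1)$.

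Put $c=\inf c_k$ and $\bar\pi_t=\sum_k\pi_t(k)$. Then
$$c\bar\pi_t\le r(t)\le\bar\pi_t/a_1,\qquad c\sum_t\bar\pi_t^2\le H\le\sum_t\bar\pi_t^2.$$
The result follows from (4.1) and Theorem 3.1. ∎

**Example 4.2.** Let all the weights be $1/3$. Then $S$ is faithful for $\tau_k=2^{k-1}$, but not for $\tau_k=3^{k-1}$.

Let $X$ be the displacement in the preceding proof. In the first case, $\mathbb P(X\ge2^k)\le(2/3)^k$. Hence
$$|1-\sigma(\theta)|\le\mathbb E\min\{2,|\theta|X\}=O(|\theta|^\alpha),\qquad\alpha=\log_2(3/2)>1/2,$$
and the integral diverges.

In the second case, $\mathbb P(3^{k-1}\le X<3^k/2)\ge(2/3)^{k-1}/9$. For $0<|\theta|\le2$, choose $k$ with $2/3<3^{k-1}|\theta|\le2$. This gives
$$\operatorname{Re}(1-\sigma(\theta))\ge\mathrm{const}\,|\theta|^\alpha,\qquad\alpha=\log_3(3/2)<1/2.$$
For $2\le|\theta|\le\pi$, the atom at $X=1$ gives $\operatorname{Re}(1-\sigma)\ge1/9$. So the integral converges.

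The next result includes the exact extension of Kirk's theorem to infinite series on bounded sets.

**Corollary 4.3.**

(a) *Let $\mu$ be a probability on the positive integers whose support has greatest common divisor $1$. Then $\sum\mu(n)T^n$ is faithful if and only if $\int_{-\pi}^{\pi}|1-\hat\mu|^{-2}d\theta=\infty$. This holds whenever $\sum\mu(n)\sqrt n<\infty$.*

(b) *For $0<\alpha<1$, define $\mu_\alpha$ by $\sum\mu_\alpha(n)z^n=1-(1-z)^\alpha$. Then $\sum\mu_\alpha(n)T^n$ is faithful if and only if $\alpha\ge1/2$.*

(c) *Let $\tau_1,\dots,\tau_d>0$ be linearly independent over $\mathbb Q$, and let $\Gamma$ be the group they generate. An average $\sum_{i=1}^d\lambda_iT(\tau_i)$ with positive weights is faithful for $\Gamma$-semigroups if and only if $d\le3$.*

*Proof.* Parts (a) and (b) follow from (4.1). For the last assertion of (a), use $|1-e^{in\theta}|\le2|n\theta|^{1/2}$.

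In (c), $\sum r(t)^2$ is the sum over $n$ of the probabilities that two independent multinomial vectors with $n$ trials coincide. By the local central limit theorem, these probabilities have order $n^{-(d-1)/2}$. ∎

Nesting can repair an average that is not faithful.

**Corollary 4.4.** *Let $T_k=T$ and $b_k=0$ for all $k$. If $c_k\in(0,1)$ is nonincreasing and $\sum c_k=\infty$, then $S$ is faithful.*

*Proof.* The walk reaches every position $n$, in a state at most $n+1$. Hence $H\ge\sum_nc_{n+1}=\infty$. ∎

For example, let $\alpha<1/2$, $c_1=1/2$ and $c_{k+1}=\alpha/k$. For every affine $T$, this S-mapping equals $\frac12(I+A_{\mu_\alpha})$. For nonlinear $T$, the S-mapping always has the fixed-point set $F(T)$, whereas $A_{\mu_\alpha}$ can have more fixed points. In particular, the assumption $\inf c_k>0$ cannot simply be replaced by (A2) and (A3) in Corollary 4.1.

Finally, we apply Theorem 3.1 to an iteration of the type used in [10].

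**Theorem 4.5.** *Let $S_n$ and $S$ be generated by a $\Gamma$-semigroup on $C$ as in Theorem 3.1, with $H=\infty$. For $u,x_1\in C$, define*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_nx_n, \tag{4.2}$$
*where the coefficients are nonnegative with sum $1$, $\alpha_n\to0$, and $\beta_n$ stays in a compact subset of $(0,1)$.*

(a) *In every Banach space, $\|x_n-T(t)x_n\|\to0$ for all $t\in\Gamma_+$.*

(b) *If $E$ is uniformly smooth and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $\mathfrak F$.*

*Proof.* Put $v_n=(\alpha_nu+\gamma_nS_nx_n)/(1-\beta_n)$. Since $S_n\to S$ uniformly, $\|v_n-Sx_n\|\to0$. Therefore
$$\limsup(\|v_{n+1}-v_n\|-\|x_{n+1}-x_n\|)\le0.$$
Lemma 2.1 gives $\|x_n-Sx_n\|\to0$, and (a) follows from Theorem 3.1.

For (b), let $z_r$ be as in Lemma 2.3. Then $z_r\to q=Qu\in F(S)=\mathfrak F$. Let $J$ be the normalized duality mapping. For fixed $r$,
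$$\begin{aligned}\|z_r-x_n\|^2&=r\langle u-x_n,J(z_r-x_n)\rangle+(1-r)\langle Sz_r-x_n,J(z_r-x_n)\rangle\\&\le r\langle u-z_r,J(z_r-x_n)\rangle+\|z_r-x_n\|^2+o(1).\end{aligned}$$
Thus $\limsup_n\langle u-z_r,J(x_n-z_r)\rangle\le0$. Since $J$ is uniformly continuous on bounded sets, letting $r\downarrow0$ gives
$$\limsup_n\langle u-q,J(x_n-q)\rangle\le0.$$
Since $S_nq=q$, we also have
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u-q,J(x_{n+1}-q)\rangle.$$
Lemma 2.2 completes the proof. ∎

The same proof applies with $S$ in place of $S_n$ in (4.2). For that iteration, $H=\infty$ is also necessary for (a). Indeed, if $H<\infty$, the choice $u=x_1=y_o$ from Step 5 gives a constant sequence outside $\mathfrak F$.
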